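\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\LP}{\mathcal L}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\post}[2]{\par\smallskip\noindent{\bf (#1)}\hspace{2mm}#2\par\smallskip}
\newcommand{\pf}[1]{\par\medskip\noindent{\bf Proof of #1}\par\noindent}

\begin{document}
\title{Independent Bases for Severe Withdrawal\\ and Brutal Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which severe withdrawals have an independent base, that is, have all their outcomes generated by subsets of one belief base in which no member follows from the others. For countable languages we characterize them by two postulates on recovery. Strengthening one of the two characterizes the closures of brutal contractions on independent bases. Neither result assumes boundedness. For languages of any size we give a characterization in terms of worlds, assuming the lower bound postulate. For bounded withdrawals in classical propositional logic we determine exactly for which sizes of the entrenchment levels a single recovery postulate guarantees an independent base. The answer is the same in first-order languages with at most $\aleph_1$ symbols. With $\aleph_2$ symbols there is a withdrawal with two levels that has an independent base if and only if the continuum hypothesis fails.
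\end{abstract}

\section{Introduction}

The logic of theory change describes how an agent should give up and acquire beliefs. In the AGM model (Alchourr\'on, G\"ardenfors and Makinson 1985) the beliefs form a logically closed set, and contractions can be guided by an {\em epistemic entrenchment} on that set (G\"ardenfors and Makinson 1988). The simplest way of using the entrenchment is {\em severe withdrawal}, which removes a belief together with all beliefs that are not more entrenched (Rott 1991; Rott and Pagnucco 1999).

An alternative is to record only a {\em belief base}, from which the other beliefs are derived. Williams (1994) introduced {\em ensconcements}, which order a base, and {\em brutal contraction}, which discards its lower ranks. Garapa, Ferm\'e and Reis (2016; 2017) characterized the severe withdrawals that come from a bounded ensconcement on a base $A$. Their key postulate, {\em base-reduction}, requires each outcome to be generated by a subset of $A$. Further connections between the two settings are given by Ferm\'e, Garapa and Reis (2017).

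In that characterization the base is given beforehand. If we may choose it, base-reduction imposes nothing, because the belief set is a base of itself. But such a base makes no distinction between basic and derived beliefs. We therefore ask: {\em which severe withdrawals can be carried out on a base that contains no derived belief?} When there are finitely many worlds, all of them can. When all non-tautological beliefs are equally entrenched, the question is whether a theory has an independent axiomatization. This was answered positively by Tarski (1930) for countable languages and by Reznikoff (1965) for classical first-order languages of any size; Wojtylak (1989) surveys the subject. With more levels, a whole chain of theories must be axiomatized by subsets of a single independent set. As far as we know this problem has not been treated.

With two levels the answer can already be negative. For countable languages we show that it is determined by what the agent can {\em recover} after a withdrawal by adding back one former belief (Theorems \ref{countable} and \ref{brutal}). For larger languages we give a semantic characterization under the lower bound postulate (Theorem \ref{lower}). We then find the exact extent to which Reznikoff's theorem carries over to finitely many levels in propositional logic (Theorem \ref{profiles}). In first-order logic the same answer holds up to $\aleph_1$ symbols, and at $\aleph_2$ symbols the matter is independent of ZFC (Theorems \ref{fo} and \ref{ch}).

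Several tools come from earlier work. Weakening axioms to implications goes back to Tarski. Attaching surplus axioms to independent ones, and using interpolation to control the vocabulary, are Reznikoff's devices. The trees on $\omega_1$ in Lemma \ref{sparse} are a variant of the coherent finite sets with which Kennedy and Shelah (2003) embed models of arithmetic into reduced powers.

Section 2 gives the background. Section 3 treats countable languages and Section 4 uncountable ones. Section 5 concludes, and the appendix contains the proofs.

\section{Background}

\subsection{Formal preliminaries}

The language $\LP$ has the truth-functional connectives, including $\top$ and $\bot$. The consequence operator $\Cn$ is Tarskian, supraclassical and compact, and satisfies deduction. We write $X\vdash\alpha$ for $\alpha\in\Cn(X)$ and $X+\beta$ for $\Cn(X\cup\{\beta\})$. Strict inclusion is written $\subset$, and ``almost all'' means all but finitely many. We work in ZFC.

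A {\em theory} is a set closed under $\Cn$. A {\em world} is a maximal consistent set, and it {\em satisfies} its members and its subsets. Thus $X\vdash\alpha$ if and only if each world satisfying $X$ satisfies $\alpha$. A set $A$ is {\em independent} if $A\setminus\{a\}\nvdash a$ for all $a\in A$. It {\em generates} a theory $H$ if $H=\Cn(A\cap H)$. For theories $G\subseteq H$, let $g(G,H)$ be the least cardinality of a set $X$ with $H=\Cn(G\cup X)$. This number is $0$, $1$ or infinite.

\subsection{Severe withdrawal and entrenchment}

A {\em severe withdrawal} on a theory $K$ is an operator $\div$ that satisfies the following postulates, numbered as in Rott and Pagnucco (1999):

\post{$\div1$}{$K\div\alpha$ is a theory.}
\post{$\div2$}{$K\div\alpha\subseteq K$.}
\post{$\div3$}{$K\subseteq K\div\alpha$ whenever $\alpha\notin K$ or $\vdash\alpha$.}
\post{$\div4$}{$\alpha\notin K\div\alpha$ whenever $\nvdash\alpha$.}
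\post{$\div6$}{$K\div\alpha=K\div\beta$ whenever $\Cn(\alpha)=\Cn(\beta)$.}
\post{$\div9$}{$K\div\beta\subseteq K\div\alpha$ whenever $\alpha\notin K\div\beta$.}

Write $\alpha\leq\beta$ if $\alpha\notin K\div\beta$ or $\vdash\beta$. Rott and Pagnucco proved that $\leq$ is an epistemic entrenchment and that $K\div\alpha=\{\beta\in K:\alpha<\beta\}$ for $\nvdash\alpha$. In particular $\leq$ is a total preorder, $\alpha\vdash\beta$ implies $\alpha\leq\beta$, and $\alpha\wedge\beta$ is as entrenched as the lesser of $\alpha$ and $\beta$.

We call the members of $K$ {\em beliefs}, and the non-tautological ones {\em proper}. The sets $K\div\alpha$ are the {\em outcomes}. They form a chain with greatest member $K$. An {\em interval} is a pair $(G,H)$ of outcomes with $G\subset H$. It is a {\em jump} if no outcome lies strictly between $G$ and $H$.

For a proper belief $\alpha$ put $K_\alpha=\{\beta:\alpha\leq\beta\}$. The {\em level} of $\alpha$ is the pair $\ell(\alpha)=(K\div\alpha,K_\alpha)$. Levels are ordered by entrenchment, and the components of a level $t$ are written $G_t$ and $H_t$. The level $\ell(\alpha)$ {\em lies in} the interval $(G,H)$ if $\alpha\in H\setminus G$.

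We use two postulates of Garapa, Ferm\'e and Reis in the following equivalent form:

\post{Lower Bound}{Each non-empty family of outcomes has a least member.}
\post{Upper Bound}{Each non-empty family of outcomes has a greatest member.}

A withdrawal satisfying both is {\em bounded}. This means that it has finitely many outcomes.

Withdrawals can be specified by chains. Take a chain of theories with greatest member $K$ in which, for each non-tautology $\alpha$, there is a greatest member omitting $\alpha$. Letting $K\div\alpha$ be that member, and $K\div\alpha=K$ for tautologies, gives a severe withdrawal. So the finite chains $\Cn(\emptyset)=T_0\subset\dots\subset T_n=K$ are exactly the sets of outcomes of bounded severe withdrawals.

\subsection{Ensconcement and brutal contraction}

An {\em ensconcement} on $A$ is a total preorder $\preceq$ in which the tautologies of $A$, if any, form the top rank, and no other $a\in A$ follows from $\{b\in A:a\prec b\}$. On an independent set every total preorder is an ensconcement. The {\em brutal contraction} based on $\preceq$ (Williams 1994) is given by $A-\alpha=A$ if $\vdash\alpha$, and otherwise by
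\[A-\alpha=\{a\in A:\{b\in A:a\preceq b\}\nvdash\alpha\}.\]
We say that $\div$ is the {\em closure} of $-$ if $K\div\alpha=\Cn(A-\alpha)$ for all $\alpha$. When $\preceq$ has finitely many ranks, the closure of $-$ is the {\em ensconcement-based withdrawal related to} $(A,\preceq)$ (Garapa, Ferm\'e and Reis 2016, Theorem 16). These withdrawals are characterized with the help of the postulate

\post{Base-reduction}{Whatever follows from $K\div\alpha$ follows from $(K\div\alpha)\cap A$.}

\begin{observation}[Garapa, Ferm\'e and Reis 2016, Theorem 18]\label{gfr}
An operator on $\Cn(A)$ is an ensconcement-based withdrawal related to some bounded ensconcement on $A$ if and only if it is a bounded severe withdrawal that satisfies base-reduction.
\end{observation}

\section{Independent Bases in Countable Languages}

In this section we characterize the severe withdrawals that satisfy base-reduction for some independent base.

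\begin{definition}
An {\em independent base} for a severe withdrawal $\div$ on $K$ is an independent set $A\subseteq K$ that generates every outcome of $\div$.
\end{definition}

Let $G\subset H$ be theories. We say that a belief $\beta$ {\em recovers} $(G,H)$ if $H\subseteq G+\beta$, and that $(G,H)$ is {\em principal} if $g(G,H)=1$. We introduce two postulates:

\post{Exact Recovery}{If some belief recovers an interval $(G,H)$, then $H=G+\delta$ for some $\delta$.}
\post{Finite Recovery}{Each belief recovers only finitely many intervals.}

Severe withdrawal does not obey the AGM recovery postulate, and these conditions do not demand that anything be recoverable. {\em Exact recovery} says that if one former belief restores everything lost between two outcomes, then some sentence restores that and nothing more. {\em Finite recovery} limits how many such losses one belief can repair.

Neither postulate implies the other. In propositional logic let $K=\Cn(q)$. The chain
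\[\Cn(\emptyset)\subset\Cn(\{q\vee p_n:n<\omega\})\subset K\]
satisfies finite recovery. It violates exact recovery, because $q$ recovers the first jump and that jump is not principal. The descending chain of the theories $\Cn(q\vee p_0\vee\dots\vee p_{n-1})$, $n<\omega$, satisfies exact recovery, but $q$ recovers all of its infinitely many intervals.

\begin{observation}\label{nec1}
In any language, a severe withdrawal with an independent base satisfies exact recovery and finite recovery.
\end{observation}

In a countable language there is no other obstruction.

\begin{theorem}[Axiomatic characterization of severe withdrawals with an independent base]\label{countable}
Let $\LP$ be countable. A severe withdrawal has an independent base if and only if it satisfies exact recovery and finite recovery.
\end{theorem}

With a single level both postulates hold trivially, and we obtain Tarski's theorem. Finite recovery is trivial for every bounded withdrawal, so Observation \ref{gfr} yields the following.

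\begin{corollary}
Let $\LP$ be countable. An operator on $K$ is an ensconcement-based withdrawal related to a bounded ensconcement on some independent set $A$ with $\Cn(A)=K$ if and only if it satisfies $(\div1)$ to $(\div4)$, $(\div6)$, $(\div9)$, upper bound, lower bound and exact recovery.
\end{corollary}

\subsection{Relation with brutal contraction}

Without boundedness, being the closure of a brutal contraction asks more of the base.

\begin{observation}\label{closure}
Let $A$ be independent. A severe withdrawal $\div$ is the closure of a brutal contraction on $A$ if and only if $A$ is an independent base for $\div$ and generates $K_a$ for each $a\in A$. Under lower bound the last requirement is redundant.
\end{observation}

Call a level {\em exact} if it is principal or is recovered by no belief. The following postulate strengthens finite recovery:

\post{Strong Finite Recovery}{For each belief $\beta$ there are only finitely many intervals all of whose exact levels are recovered by $\beta$.}

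\begin{theorem}\label{brutal}
Let $\LP$ be countable. A severe withdrawal is the closure of a brutal contraction on some independent set if and only if it satisfies exact recovery and strong finite recovery.
\end{theorem}

The classes in Theorems \ref{countable} and \ref{brutal} are different.

\begin{observation}\label{differ}
In a suitable countable language there is a severe withdrawal that has an independent base but is not the closure of a brutal contraction on any independent set.
\end{observation}

\section{Independent Bases in Uncountable Languages}

Call a set $P$ of worlds {\em sparse} if each belief holds in almost all members of $P$. We consider two further postulates:

\post{Multiple Exact Recovery}{If $(G,H)$ is an interval, $B\subseteq K$ and $H\subseteq\Cn(G\cup B)$, then $g(G,H)\leq|B|$.}
\post{Witnessing}{There is a sparse set $P$ such that, for each interval $(G,H)$, at least $g(G,H)$ members of $P$ satisfy $G$ but not $H$.}

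The first extends exact recovery from single beliefs to sets of beliefs. The second asks for as many counterexamples as there are axioms to be stated, no belief being refuted by infinitely many of them.

\begin{observation}\label{nec2}
In any language, a severe withdrawal with an independent base satisfies multiple exact recovery and witnessing.
\end{observation}

\begin{theorem}\label{lower}
In any language, a severe withdrawal that satisfies lower bound has an independent base if and only if it satisfies witnessing.
\end{theorem}

The two halves of boundedness play different roles here.

\begin{observation}\label{upper}
In a suitable language of size $\aleph_1$ there is a severe withdrawal that satisfies upper bound and witnessing but has no independent base.
\end{observation}

\subsection{Bounded withdrawals in classical logic}

We now ask when multiple exact recovery alone suffices in classical logic. First-order languages are taken with equality and countably many variables, and ``symbol'' means non-logical symbol.

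\begin{definition}
The {\em profile} of a bounded severe withdrawal with outcomes $T_0\subset\dots\subset T_n$ is the sequence $(g(T_0,T_1),\dots,g(T_{n-1},T_n))$. A finite sequence of cardinals, each $1$ or infinite, is {\em admissible} if its uncountable terms are strictly increasing and no term $\aleph_0$ stands between two uncountable terms.
\end{definition}

Thus a profile lists the sizes of the levels, starting from the most entrenched one.

\begin{theorem}\label{profiles}
Let $\pi$ be a finite sequence of cardinals, each $1$ or infinite.
\begin{description}
\item[(a)] If $\pi$ is admissible, then in any classical propositional language a bounded severe withdrawal with profile $\pi$ has an independent base if and only if it satisfies multiple exact recovery.
\item[(b)] If $\pi$ is not admissible, then in the propositional language with $\max\pi$ letters some bounded severe withdrawal with profile $\pi$ satisfies multiple exact recovery and has no independent base. The same holds in first-order logic, with the letters read as $0$-ary relation symbols.
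\end{description}
\end{theorem}

For instance, the profiles $(\aleph_1,\aleph_2)$ and $(\aleph_1,\aleph_0)$ are admissible, while $(\aleph_1,\aleph_1)$ and $(\aleph_1,\aleph_0,\aleph_2)$ are not. In particular, Theorem \ref{countable} fails for the propositional language with $\aleph_1$ letters, already with two levels.

For first-order logic we need the pseudo-intersection number $\mathfrak p$. It is the least size of a family of subsets of $\omega$ whose finite intersections are all infinite and for which no infinite set is almost contained in every member. One has $\aleph_1\leq\mathfrak p\leq2^{\aleph_0}$, and Martin's axiom gives $\mathfrak p=2^{\aleph_0}$ (see Blass 2010).

\begin{theorem}\label{fo}
Let $\div$ be a bounded severe withdrawal with an admissible profile, in a first-order language with $\kappa$ symbols. Suppose that $\kappa\leq\aleph_1$, or $\kappa<\mathfrak p$, or no term $\aleph_0$ of the profile precedes an uncountable term. Then $\div$ has an independent base if and only if it satisfies multiple exact recovery.
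\end{theorem}

The case of one level is Reznikoff's theorem. The next result shows that the extra hypothesis cannot be dropped. Its withdrawal describes an agent who believes that certain names denote different things, and believes more firmly that there are infinitely many things.

\begin{theorem}\label{ch}
Let $\kappa$ be infinite, and consider the first-order language with constants $c_\xi$, $\xi<\kappa$. Let $K=\Cn(\{c_\xi\neq c_\eta:\xi<\eta<\kappa\})$, and let $G$ be axiomatized by the sentences ``there are at least $n$ elements''. The severe withdrawal with outcomes $\Cn(\emptyset)\subset G\subset K$ has the admissible profile $(\aleph_0,\kappa)$ and satisfies multiple exact recovery. It has an independent base if and only if $\kappa\leq2^{\aleph_0}$.
\end{theorem}

Both the continuum hypothesis and $\mathfrak p>\aleph_2$ are consistent with ZFC, if ZFC is consistent. Hence Theorems \ref{fo} and \ref{ch} have the following consequence.

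\begin{corollary}
For $\kappa=\aleph_2$, the withdrawal of Theorem \ref{ch} has an independent base if and only if the continuum hypothesis fails. If ZFC is consistent, it does not decide whether Theorem \ref{profiles}(a) holds for first-order languages with $\aleph_2$ symbols.
\end{corollary}

\section{Conclusions}

For countable languages we have characterized by postulates the severe withdrawals that have an independent base, and those that are closures of brutal contractions on such a base. For arbitrary languages we have characterized both classes under lower bound, where they coincide. In classical propositional logic we have found exactly the profiles for which multiple exact recovery is sufficient.

Two questions remain. We have no characterization for uncountable languages without lower bound. And for the least number of symbols at which Theorem \ref{profiles}(a) fails in first-order logic, we know only that it is at least $\max(\aleph_2,\mathfrak p)$ and at most $(2^{\aleph_0})^+$.

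\section*{Appendix: Proofs}

\subsection*{Previous Lemmas}

Throughout, $\div$ is a severe withdrawal on $K$. An {\em upper theory} is a theory $H\subseteq K$ that is closed upwards under $\leq$. The outcomes and the sets $K_\alpha$ are upper theories.

\begin{lemma}\label{basic}\leavevmode
\begin{description}
\item[(a)] Let $H$ be an upper theory and $\alpha$ a proper belief. If $\alpha\in H$ then $K_\alpha\subseteq H$, and otherwise $H\subseteq K\div\alpha$.
\item[(b)] A level is determined by its first component, and every jump is a level.
\item[(c)] A belief recovers an interval if and only if it recovers all levels lying in it.
\item[(d)] Under lower bound, each $K_\alpha$ is an outcome.
\end{description}
\end{lemma}

\begin{proof}
(a) holds because $\leq$ is total.

(b) If $\gamma,\delta$ are proper beliefs with $K\div\gamma=K\div\delta$, then $\gamma\leq\delta\leq\gamma$ by $(\div4)$. Let $(G,H)$ be a jump. For $\gamma\in H\setminus G$, (a) gives $G\subseteq K\div\gamma\subset H$, so $K\div\gamma=G$. Hence all members of $H\setminus G$ are equally entrenched, and $H=K_\gamma$.

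(c) A level $t$ lying in $(G,H)$ has $G\subseteq G_t\subset H_t\subseteq H$, which gives one direction. Conversely, suppose $\delta\in H$ and $\delta\notin G+\beta$. Then $\gamma=(\beta\to\delta)$ belongs to $H\setminus G$. If $\beta$ recovered $\ell(\gamma)$, then $\beta\to\gamma$ would belong to $K\div\gamma$. This is impossible, since $\beta\to\gamma$ is equivalent to $\gamma$.

(d) Let $H$ be the least outcome containing $\alpha$, so that $K_\alpha\subseteq H$. If some $\beta\in H$ had $\beta<\alpha$, then $\alpha\in K\div\beta$, and so $\beta\in H\subseteq K\div\beta$. This contradicts $(\div4)$.
\end{proof}

\begin{lemma}\label{necessary}
Let $A$ be an independent base for $\div$. For each $a\in A$ choose a world $w_a$ that satisfies $A\setminus\{a\}$ but not $a$.
\begin{description}
\item[(a)] The worlds $w_a$ are distinct and form a sparse set.
\item[(b)] Let $A$ generate the theories $G\subseteq H$. Then $w_a$ satisfies $G$ but not $H$ if and only if $a\in H\setminus G$. Moreover $g(G,H)\leq|A\cap(H\setminus G)|$.
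\item[(c)] If in addition $B\subseteq K$ and $H\subseteq\Cn(G\cup B)$, then $g(G,H)\leq|B|$.
\item[(d)] For finite $A_0\subseteq A$, only finitely many intervals $(G,H)$ have $A\cap(H\setminus G)\subseteq A_0$.
\end{description}
\end{lemma}

\begin{proof}
(a) Clearly $w_a\neq w_b$ for $a\neq b$. A belief follows from a finite $A_0\subseteq A$, and then holds in $w_a$ for all $a\notin A_0$.

(b) A theory generated by $A$ is satisfied by $w_a$ exactly when it omits $a$. Also, $G$ and $A\cap(H\setminus G)$ together axiomatize $H$.

(c) For each $a\in A\cap(H\setminus G)$ the world $w_a$ falsifies a member of $B$. By (a), $A\cap(H\setminus G)$ is therefore empty if $B$ is empty, finite if $B$ is finite, and of size at most $|B|$ if $B$ is infinite.

(d) The set $E=A\cap(H\setminus G)$ is non-empty, and it suffices to show that it determines the interval. Suppose $(G',H')$ gives the same set and $G\subset G'$. Since $G'$ is disjoint from $E$ and $E\subseteq H$, we have $G'\subset H$. Then the non-empty set $A\cap(G'\setminus G)$ is included in $E$, a contradiction. By symmetry $G=G'$. Hence $A\cap H=A\cap H'$ and $H=H'$.
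\end{proof}

A {\em marked belief} is a pair $(\alpha,w)$, where $\alpha$ is a proper belief and $w$ is a world that satisfies $K\div\alpha$ but not $\alpha$. All our independent bases come from the next lemma.

\begin{lemma}\label{glue}
Let $(\alpha_i,w_i)_{i\in I}$ be marked beliefs such that each belief holds in $w_i$ for almost all $i$. Then there is an independent set $A\subseteq K$, each member of which has the level of some $\alpha_i$, such that for every upper theory $H$
\[\Cn(A\cap H)=\Cn(\{\alpha_i:i\in I\}\cap H).\]
\end{lemma}

\begin{proof}
Let $P=\{w_i:i\in I\}$. A world $w\in P$ falsifies a belief, so it equals $w_i$ for only finitely many $i$. The corresponding $\alpha_i$ have the same level, because $\alpha_i<\alpha_j$ would make $\alpha_j$ true in $w_i$. Let $\theta_w$ be their conjunction, which has that level too.

The set $F_w$ of members of $P$ that falsify $\theta_w$ is finite and contains $w$. Choose a sentence $\sigma_w$ that is true in $w$ and false in the other members of $F_w$. Put
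\[\varepsilon_w=(\sigma_w\to\theta_w),\qquad
a_w=\varepsilon_w\wedge\Big(\Big(\bigwedge_{v\in F_w}\varepsilon_v\Big)\to\theta_w\Big).\]
Among the members of $P$, the sentence $\varepsilon_w$ is false in $w$ only. The second conjunct of $a_w$ is true throughout $P$, since a world in $F_w$ falsifies its antecedent and the others satisfy its consequent. So $a_w$ is also false in $w$ only, and $A=\{a_w:w\in P\}$ is independent.

We have $\theta_w\vdash a_w$. Also $a_w\notin K\div\theta_w$, because $w$ satisfies $K\div\theta_w$. Hence $a_w$ and $\theta_w$ have the same level. This gives the inclusion from left to right.

Conversely, let $\alpha_i\in H$ and $w=w_i$, so that $\theta_w\in H$. If $v\in F_w$, then $\theta_w\notin K\div\theta_v$. Thus $\theta_w\leq\theta_v$ and $a_v\in H$. Finally, $\{a_v:v\in F_w\}$ implies $\theta_w$, and hence $\alpha_i$.
\end{proof}

When $\LP$ is countable we fix beliefs $\beta_0=\top,\beta_1,\beta_2,\dots$ such that $\beta_{n+1}\vdash\beta_n$ and each belief follows from some $\beta_n$. Note that $\beta_0$ recovers no level.

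\begin{lemma}\label{cover}
Let $\LP$ be countable. Let $S$ be a set of levels, $J\subseteq S$ a set of principal levels, and $\mathcal C$ a countable family of upper theories. Suppose that:
\begin{description}
\item[(i)] each belief recovers only finitely many members of $J$;
\item[(ii)] whenever $\gamma\in H\in\mathcal C$, $\gamma$ is proper, and a belief $\beta$ recovers all $t\in S$ with $t\leq\ell(\gamma)$ and $H_t\subseteq H$, we have $\ell(\gamma)\in J$.
\end{description}
Then some independent set of beliefs, all with levels in $S$, generates every member of $\mathcal C$.
\end{lemma}

\begin{proof}
Number the members of $J$ by distinct natural numbers $\nu(j)$. For $j\in J$ choose $\delta_j$ with $H_j=G_j+\delta_j$. Its level is $j$. Let $n(j)$ be the greatest $n\leq\nu(j)$ such that $\beta_n$ does not recover $j$. There is a world $w_j$ that satisfies $G_j+\beta_{n(j)}$ but not $\delta_j$, so $(\delta_j,w_j)$ is marked. By (i), for each $n$ we have $n(j)\geq n$ for almost all $j$. Hence each belief holds in $w_j$ for almost all $j$.

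Next list the pairs $(\gamma,H)$ with $\gamma\in H\in\mathcal C$, and consider the $n$th pair. As long as the current sentence $\gamma$ is proper and its level $j$ belongs to $J$ and is recovered by $\beta_n$, replace $\gamma$ by $\delta_j\to\gamma$. Here $\delta_j\in H$. Since $\gamma\in G_j+\delta_j$, the new sentence lies in $G_j=K\div\gamma$, so it is strictly more entrenched and still in $H$. By (i) the process stops, say at $\gamma'$. The original sentence follows from $\gamma'$ and some of the $\delta_j$ that belong to $H$.

If $\gamma'$ is a tautology we do nothing more. Otherwise there is $t\in S$, with $t\leq\ell(\gamma')$ and $H_t\subseteq H$, that $\beta_n$ does not recover. Indeed, if there were none, (ii) would show that $\ell(\gamma')$ is in $J$ and is recovered by $\beta_n$, and the process would have continued. Choose $\varepsilon\in H_t$ and a world $u_n$ that satisfies $G_t+\beta_n$ but not $\varepsilon$. Then $\alpha_n=\gamma'\wedge\varepsilon$ lies in $H_t\setminus G_t$. So it has level $t$ and belongs to $H$, and $(\alpha_n,u_n)$ is marked.

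Each belief holds in $u_n$ for almost all $n$. The sentences $\delta_j$ and $\alpha_n$ together generate every member of $\mathcal C$. Now apply Lemma \ref{glue}.
\end{proof}

\begin{lemma}\label{sparse}
Let $\LP$ be a classical propositional or first-order language with $\kappa$ symbols, and let $\div$ satisfy multiple exact recovery. Let $(G,H)$ be an interval and $\lambda=g(G,H)$. In each of the following cases there is a sparse set of $\lambda$ worlds that satisfy $G$ but not $H$:
\begin{description}
\item[(a)] $\lambda$ is uncountable and $G$ is axiomatized by fewer than $\lambda$ sentences;
\item[(b)] $\lambda=\aleph_0$ and $g(G,K)\leq\aleph_0$;
\item[(c)] $\lambda=\aleph_0$, $G$ is countably axiomatizable, and $\LP$ is propositional;
\item[(d)] $\lambda=\aleph_0$, $G$ is countably axiomatizable, and $\LP$ is first-order with $\kappa<\mathfrak p$ or $\kappa\leq\aleph_1$.
\end{description}
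\end{lemma}

\begin{proof}
Call a world or structure {\em good} if it satisfies $G$ but not $H$. As $\lambda>1$, multiple exact recovery shows that every belief has a good model. It suffices to find a family of good worlds, indexed by a set of size $\lambda$, such that each belief holds at almost all indices. No world can occur infinitely often in such a family, since a good world falsifies a belief.

For a set $V$ of symbols, let $K[V]$ be the set of beliefs using only symbols from $V$. We use the following consequence of interpolation (Craig 1957):
\begin{quote}
$(\dagger)$ If $\gamma$ and some axiomatization of $G$ use only symbols from $\Sigma$, and $G\cup K[V]\vdash\gamma$, then $G\cup K[V\cap\Sigma]\vdash\gamma$.
\end{quote}
Indeed, $\beta\vdash\chi\to\gamma$ for some $\beta\in K[V]$ and some conjunction $\chi$ of those axioms, and an interpolant belongs to $K[V\cap\Sigma]$.

\smallskip\noindent
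{\bf (a)} Let $G$ be axiomatized with a set $\Sigma_0$ of fewer than $\lambda$ symbols. We choose pairwise disjoint finite sets $N_\xi$ of symbols and good worlds $w_\xi$, for $\xi<\lambda$. Put $\Sigma_\xi=\Sigma_0\cup\bigcup_{\eta<\xi}N_\eta$. Since $|K[\Sigma_\xi]|<\lambda$, multiple exact recovery gives $\gamma\in H$ with $G\cup K[\Sigma_\xi]\nvdash\gamma$. Let $N_\xi$ consist of the symbols of $\gamma$ outside $\Sigma_\xi$, and let $V$ consist of all symbols outside $N_\xi$. By $(\dagger)$ with $\Sigma=\Sigma_\xi\cup N_\xi$, some world $w_\xi$ satisfies $G\cup K[V]$ but not $\gamma$. A belief can fail in $w_\xi$ only if it contains a symbol of $N_\xi$, and this happens for finitely many $\xi$.

\smallskip\noindent
{\bf (b)} Write $K=\Cn(G\cup\{\chi_n:n<\omega\})$, and let $w_n$ be a good world satisfying $\chi_0\wedge\dots\wedge\chi_n$. By compactness each belief holds in almost all $w_n$.

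\smallskip
In the remaining cases fix a countable set $\Sigma$ of symbols with which both $G$ and $H$ can be axiomatized.

\smallskip\noindent
{\bf (c)} Write $\Sigma$ as an increasing union of finite sets $\Sigma_n$. The set $K[\Sigma_n]$ is equivalent to a single belief. So some axiom $\gamma$ of $H$, with letters in $\Sigma$, does not follow from $G\cup K[\Sigma_n]$. Let $V_n$ consist of all letters outside $\Sigma\setminus\Sigma_n$. By $(\dagger)$ some good world $w_n$ satisfies $K[V_n]$. Each belief belongs to $K[V_n]$ for almost all $n$.

\smallskip\noindent
{\bf (d)} Whether a structure is good depends only on its reduct to $\Sigma$. Call the symbols outside $\Sigma$ {\em extra}. The {\em sort} of a symbol consists of its arity and its kind (relation or function). If $\kappa$ is countable then (b) applies, so assume it is uncountable.

\smallskip\noindent
{\em Case $\kappa<\mathfrak p$.} Since $\kappa\leq2^{\aleph_0}$, we can assign distinct $r_s\in2^\omega$ to the extra symbols $s$. Let $\tau_n$ replace each extra $s$ by a new symbol of the same sort, determined by that sort and the first $n$ digits of $r_s$, with different data giving different symbols. All sentences $\tau_n(\varphi)$ lie in one countable language. For each sentence of that language that has a good model, fix one. From each fixed model $N$ and each $n$, form the $\LP$-structure that agrees with $N$ on $\Sigma$ and interprets each extra $s$ as $N$ interprets $\tau_n(s)$.

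This gives countably many good structures. Each belief $\beta$ holds in one of them: if $\tau_n$ is injective on the symbols of $\beta$, then $\tau_n(\beta)$ has a good model. List the structures as $M_0,M_1,\dots$, each infinitely often. The sets $\{m:M_m\models\beta\}$, for $\beta\in K$, are infinite, closed under finite intersections, and at most $\kappa$ in number. So some infinite $Z$ is almost contained in all of them. The theories of the $M_m$, $m\in Z$, form the required family.

\smallskip\noindent
{\em Case $\kappa=\aleph_1$.} List the extra symbols without repetition as $s_\xi$, $\xi<\omega_1$. We first construct tree orders $\leq_n$ on $\omega_1$, for $n<\omega$, with root $0$ and finite heights $h_n(\eta)$, such that:
\begin{quote}
if $\xi<\eta$, then $\xi<_n\eta$ for almost all $n$; and $n-h_n(\eta)\to\infty$ for each $\eta$.
\end{quote}
Suppose the trees are built below $\eta>0$. Choose $\xi_0\leq\xi_1\leq\cdots$ below $\eta$ such that each $\xi<\eta$ is at most some $\xi_k$. Let $k(n)$ be the greatest $k\leq n$ with $\xi_0\leq_n\dots\leq_n\xi_k$ and $n-h_n(\xi_k)\geq k$, or $0$ if there is none. By the induction hypothesis $k(n)\to\infty$. Make $\eta$ a child of $\xi_{k(n)}$ in the $n$th tree. If $\xi\leq\xi_k$, then $\xi\leq_n\xi_k\leq_n\xi_{k(n)}<_n\eta$ for almost all $n$. Also $n-h_n(\eta)\geq k(n)-1$ for almost all $n$. This completes the construction.

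Fix $n$, and cut the $n$th tree off above height $n$. The {\em branch} of a node is the path from the root to that node. Let $B_n$ be the set of beliefs of length at most $n$ that use only the first $n$ variables, the first $n$ symbols of $\Sigma$, and extra symbols whose indices lie on a single branch. Each belief belongs to $B_n$ for almost all $n$. It remains to find a good model of $B_n$.

The {\em pattern} of a member of $B_n$ is obtained by replacing each extra symbol with a placeholder that records its sort and the height of its index. There are finitely many patterns, and a pattern together with a branch determines at most one sentence with indices on that branch. Define the {\em colour} of a node $\eta$, by downward recursion on height, to consist of:
\begin{itemize}
\item its height, and the sort of $s_\eta$ if its arity is at most $n$;
\item the set of patterns of the members of $B_n$ whose indices lie on the branch of $\eta$;
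\item the set of colours of its children.
\end{itemize}
There are finitely many colours. For each node $\zeta$ and each colour $c$ of a child of $\zeta$, select one child $e(\zeta,c)$ of that colour. Put $f(0)=0$. If $\eta$ is a child of $\zeta$ with colour $c$, put $f(\eta)=e(f(\zeta),c)$. By induction on height, $f$ is well defined, preserves colours and has finite range. It maps the branch of $\eta$ onto the branch of $f(\eta)$.

For $\beta\in B_n$, let $f(\beta)$ result from replacing each $s_\xi$ by $s_{f(\xi)}$, which has the same sort. If the indices of $\beta$ lie on the branch of $\eta$, then $f(\beta)$ is the sentence with the same pattern on the branch of $f(\eta)$. As $\eta$ and $f(\eta)$ have the same colour, $f(\beta)\in B_n$. So $f(B_n)$ is a finite set of beliefs, and it has a good model $N$. Reinterpret each $s_\xi$ that occurs in $B_n$ as $N$ interprets $s_{f(\xi)}$. The result is a good model of $B_n$.
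\end{proof}

Two of our examples use the following construction. Let $R$ be a family of proper subsets of a set $\Omega$, containing $\emptyset$ and closed under finite unions and differences. Let $\rho$ map $\Omega$ into a linear order and attain a minimum on each non-empty $x\in R$. The language consists of the members $x$ of $R$ and their complements $\bar x$, with set operations as connectives. We let $X\vdash\alpha$ if some finite intersection of members of $X$ is included in $\alpha$. Each point of $\Omega$ determines a world. Put $K=\{\bar x:x\in R\}$. The chain consisting of $K$ and the theories $\{\bar x:x\in R,\ \rho>r\text{ on }x\}$ defines a severe withdrawal, in which the level of a proper belief $\bar x$ can be identified with the minimum of $\rho$ on $x$. We call it the withdrawal {\em given by} $R$ and $\rho$.

\subsection*{Proofs}

\pf{Observations \ref{nec1} and \ref{nec2}}
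Witnessing follows from Lemma \ref{necessary}(a) and (b). Multiple exact recovery, and hence exact recovery, follows from (c).

For finite recovery let $\beta$ be a belief, and let $A_0$ be the finite set of those $a\in A$ for which $w_a$ falsifies $\beta$. If $\beta$ recovers $(G,H)$, then (b) gives $A\cap(H\setminus G)\subseteq A_0$. Now apply (d).\qed

\pf{Theorem \ref{countable}}
{\em From independent base to postulates.} This is Observation \ref{nec1}.

\noindent{\em From postulates to independent base.} We apply Lemma \ref{cover}. Let $S$ be the set of all levels, $\mathcal C$ the set of outcomes, and $J$ the set of jumps that are recovered by some belief. The members of $J$ are levels by Lemma \ref{basic}(b), and are principal by exact recovery. Condition (i) follows from finite recovery.

For (ii), let $\gamma$, $H$ and $\beta$ be as stated there, and put $G=K\div\gamma$. The levels $t\leq\ell(\gamma)$ with $H_t\subseteq H$ are exactly those lying in $(G,H)$. By Lemma \ref{basic}(c), $\beta$ recovers $(G,H)$. It therefore recovers $(G,H')$ for every outcome $H'$ with $G\subset H'\subseteq H$. By finite recovery there are finitely many such $H'$. For the least one, $(G,H')$ is a jump, and it belongs to $J$. By Lemma \ref{basic}(b) it equals $\ell(\gamma)$.\qed

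\pf{Observation \ref{closure}}
($\Rightarrow$) Since $A-\alpha\subseteq A$, the set $A$ generates every outcome, and $K=\Cn(A)$. For $a\in A$ and $\nvdash\alpha$, independence gives
\[a\leq\alpha\iff a\notin\Cn(A-\alpha)\iff a\notin A-\alpha\iff\{b\in A:a\preceq b\}\vdash\alpha.\]
Hence $K_a=\Cn(\{b\in A:a\preceq b\})$.

($\Leftarrow$) Let $\preceq$ be the restriction of $\leq$ to $A$. For $a\in A$ and $\nvdash\alpha$ we have
\[a\in A-\alpha\iff A\cap K_a\nvdash\alpha\iff\alpha\notin K_a\iff a\in K\div\alpha.\]
So $A-\alpha=A\cap(K\div\alpha)$, and this also holds for tautologies. Its closure is $K\div\alpha$. The last claim of the observation is Lemma \ref{basic}(d).\qed

\pf{Theorem \ref{brutal}}
{\em From brutal contraction to postulates.} Let $A$ be as in Observation \ref{closure}. Exact recovery holds by Observation \ref{nec1}. For $a\in A$, the set $A$ generates both components of $\ell(a)$. By Lemma \ref{necessary}(c), $\ell(a)$ is exact.

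Let $\beta$ be a belief, and let $A_0$ be the finite set of those $a$ for which $w_a$ falsifies $\beta$. Suppose $\beta$ recovers all exact levels in $(G,H)$, and let $a\in A\cap(H\setminus G)$. Then $\beta$ recovers $\ell(a)$, while $w_a$ satisfies $K\div a$ but not $K_a$. So $a\in A_0$. Lemma \ref{necessary}(d) now gives strong finite recovery.

\smallskip\noindent{\em From postulates to brutal contraction.} First, an exact level lies in every interval. If an interval had none, neither would its subintervals, so by strong finite recovery it would have only finitely many subintervals. One of them would be a jump, and a jump is an exact level by Lemma \ref{basic}(b) and exact recovery.

List the intervals without repetition as $I_0,I_1,\dots$ (the list may be finite). Let $n(m)$ be the greatest $n\leq m$ such that $\beta_n$ fails to recover some exact level lying in $I_m$. Let $s_m$ be such a level for $n=n(m)$, and let $S$ be the set of the $s_m$. By strong finite recovery, for each $n$ we have $n(m)\geq n$ for almost all $m$. Hence each belief recovers only finitely many members of $S$. Let $J$ consist of the members of $S$ that some belief recovers. Being exact, they are principal. Put $\mathcal C=\{H_s:s\in S\}$.

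Condition (i) of Lemma \ref{cover} holds. For (ii), let $\gamma\in H_s$ be proper, and suppose $\beta$ recovers all $t\in S$ with $s\leq t\leq\ell(\gamma)$. There are finitely many such $t$, and $s$ is among them. Take the greatest. If $t<\ell(\gamma)$, then $(K\div\gamma,G_t)$ is an interval, and a level $t'\in S$ lying in it has $t<t'\leq\ell(\gamma)$. This is impossible, so $\ell(\gamma)=t\in J$.

We obtain an independent set $A\subseteq K$, with levels in $S$, that generates every $H_s$. In particular it generates $K_a$ for each $a\in A$. If $H$ is an outcome and $\gamma\in H$ is proper, some $s\in S$ lies in $(K\div\gamma,H)$, and then $\gamma\in H_s\subseteq H$. So $A$ generates $H$ as well. Observation \ref{closure} completes the proof.\qed

\pf{Observation \ref{differ}}
Let $\Omega=\mathbb Q\times\omega\times\{0,1\}$ and $\rho(q,n,i)=q-i$. Let $R$ consist of the sets that differ finitely from a finite union of blocks $b_q=\{q\}\times\omega\times\{0,1\}$. Consider the withdrawal given by $R$ and $\rho$. Its levels are the rationals. A belief $\bar x$ recovers the level $q$ if and only if $x$ contains all points at which $\rho=q$.

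On each $x\in R$ the function $\rho$ takes finitely many values, while infinitely many levels lie in each interval. So no belief recovers an interval, and Theorem \ref{countable} gives an independent base.

The level $q$ is recovered by the complement of $b_q\cup b_{q+1}$. If it were principal, some $x\in R$ would contain all points $(q,n,0)$ and no point $(q,n,1)$, which is false. Thus no level is exact, and strong finite recovery fails. Apply Theorem \ref{brutal}.\qed

\pf{Theorem \ref{lower}}
Necessity is part of Observation \ref{nec2}. Conversely, let $P$ be as in witnessing. By Lemma \ref{basic}(d) each level $t$ is an interval. Let $P_t$ be the set of members of $P$ that satisfy $G_t$ but not $H_t$. These sets are pairwise disjoint, and $|P_t|\geq g(G_t,H_t)$. So we can choose sentences $\alpha_w\in H_t$, for $w\in P_t$, that axiomatize $H_t$ over $G_t$. By adding a conjunct from $H_t$ we may assume that $\alpha_w$ is false in $w$. Then $\alpha_w$ has level $t$, and $(\alpha_w,w)$ is marked.

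The set $B$ of all the $\alpha_w$ generates every outcome. Otherwise let $H$ be the least outcome that it does not generate, and let $\gamma\in H$ be proper. The smaller outcome $K\div\gamma$ is generated by $B$, and hence so is $K_\gamma\subseteq H$. Thus $\gamma\in\Cn(B\cap H)$ for all such $\gamma$, a contradiction. Lemma \ref{glue} now gives an independent base.\qed

\pf{Observation \ref{upper}}
The example rests on the familiar fact that $\omega_1$ is not paracompact. Let $\Omega=\omega_1\times\{0,1\}$ and $\rho(\xi,i)=\xi$. Let $R$ consist of the finite unions of sets $[\xi,\eta)\times\{0\}$, with $\xi<\eta<\omega_1$, and singletons $\{(\xi,1)\}$. Put $U_\xi=\{\bar x:x\in R,\ \rho\geq\xi\text{ on }x\}$. The outcomes of the withdrawal given by $R$ and $\rho$ are the $U_\xi$ with $\xi$ zero or a successor. So upper bound holds.

The worlds determined by the points $(\zeta,1)$ form a sparse set. For $\xi<\eta$, those with $\zeta\in[\xi,\eta)$ satisfy $U_\eta$ but not $U_\xi$. The theory $U_\xi$ is axiomatized over $U_\eta$ by the complements of $[\xi,\eta)\times\{0\}$ and of the singletons $\{(\zeta,1)\}$ with $\zeta\in[\xi,\eta)$. So witnessing holds.

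Suppose $A$ is an independent base, with worlds $w_a$ as in Lemma \ref{necessary}. If $a\in A$ has level $\xi$, then $w_a$ satisfies the outcome $U_{\xi+1}$ but not $U_\xi$. It therefore falsifies the complement of $\{(\xi,0),(\xi,1)\}$. By sparseness, $A$ has finitely many members of each level.

Since $\rho$ is bounded on each member of $R$, there is a limit ordinal $\delta<\omega_1$ with the following property: whenever $\bar x\in A$ has level below $\delta$, the values of $\rho$ on $x$ are bounded by an ordinal below $\delta$. For the other $\bar x\in A$, the set $x$ is disjoint from $[0,\delta)\times\{0\}$. Hence no finite subset of $A$ implies the complement of $[0,\delta)\times\{0\}$. But that complement is a belief, a contradiction.\qed

\pf{Theorems \ref{profiles}(a) and \ref{fo}}
Necessity is part of Observation \ref{nec2}. Conversely, assume multiple exact recovery. Let the outcomes be $T_0\subset\dots\subset T_n$, with admissible profile $(\lambda_1,\dots,\lambda_n)$. For each $i$ we find a sparse set $P_i$ of $\lambda_i$ worlds that satisfy $T_{i-1}$ but not $T_i$.

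If $\lambda_i=1$, any one such world will do. If $\lambda_i$ is uncountable, all earlier terms are smaller, and Lemma \ref{sparse}(a) applies. If $\lambda_i=\aleph_0$ and all later terms are countable, Lemma \ref{sparse}(b) applies. In the remaining case $\lambda_i=\aleph_0$ precedes an uncountable term. Then all earlier terms are countable by admissibility, and Lemma \ref{sparse}(c) or (d) applies.

The union of the $P_i$ is sparse, and $g(T_a,T_b)\leq\lambda_{a+1}+\dots+\lambda_b$ for $a<b$. So witnessing holds, and Theorem \ref{lower} gives an independent base.\qed

\pf{Theorem \ref{profiles}(b)}
Let $\pi=(\lambda_1,\dots,\lambda_n)$. There are two ways in which $\pi$ can fail to be admissible, and each singles out an index $i$. For $m\neq i$, start with a set $X_m$ of $\lambda_m$ letters that are used nowhere else. We call these the {\em private} letters of $X_m$. We define $X_i$, and enlarge some other $X_m$, as follows.

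\smallskip\noindent
Case 1) $\aleph_1\leq\lambda_i\leq\lambda_j$ for some $j<i$. Let $Q$ be a disjoint union of fewer than $\lambda_i$ chains, whose order types are uncountable regular cardinals with supremum $\lambda_i$. Use a single chain if $\lambda_i$ is regular. Put $X_i=\{p_\xi:\xi\in Q\}$. Add to $X_j$ the sentences $p_\eta\to p_\xi$, for $\xi<\eta$ in the same chain.

\smallskip\noindent
Case 2) $\lambda_i=\aleph_0$, and $\lambda_j,\lambda_k$ are uncountable for some $j<i<k$. Put $X_i=\{q_r:r<\omega\}$. Add to $X_k$ the letters $p_\xi$, $\xi<\omega_1$. Add to $X_j$ the sentences $(\bigwedge_{\xi\in F}p_\xi)\to q_r$, for $r<\omega$ and $F\subseteq\omega_1$ with $|F|=r+1$.

\smallskip
In both cases $|X_m|=\lambda_m$ for all $m$. Put $T_m=\Cn(X_1\cup\dots\cup X_m)$ and $K=T_n$. The valuation making all letters true satisfies $K$. Hence a valuation satisfies $B\subseteq K$ whenever it makes all letters occurring in $B$ true. We claim:
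\begin{quote}
$(*)$ If $B\subseteq K$ and $T_m\subseteq\Cn(T_{m-1}\cup B)$, then $|B|\geq\lambda_m$.
\end{quote}
Let $|B|<\lambda_m$. We give a valuation that satisfies $T_{m-1}\cup B$ but not $T_m$, by listing the letters that it makes false.
\begin{itemize}
\item If $m\neq i$, take one private letter of $X_m$ that does not occur in $B$.
\item If $m=i$ in Case 1, some chain is longer than the number of letters in $B$. By regularity it has a non-empty final segment none of whose letters occurs in $B$. Take the letters of that segment.
\item If $m=i$ in Case 2, then $B$ is finite. Choose $r$ such that $q_r$ does not occur in $B$ and at most $r$ letters $p_\xi$ do. Take $q_r$ and all $p_\xi$ that do not occur in $B$.
\end{itemize}
This proves $(*)$. It follows that the $T_m$ are strictly increasing and define a withdrawal with profile $\pi$. If $a<b$, $B\subseteq K$ and $T_b\subseteq\Cn(T_a\cup B)$, then $(*)$ gives $|B|\geq\max(\lambda_{a+1},\dots,\lambda_b)\geq g(T_a,T_b)$. So multiple exact recovery holds.

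Now let $P$ be a sparse set of worlds that satisfy $T_{i-1}$ but not $T_i$. In Case 1, each of them falsifies the letters of a non-empty final segment of some chain. Countably many such segments of one chain have a common element, so each chain accounts for only finitely many members of $P$. Thus $|P|<\lambda_i$. In Case 2, each member of $P$ falsifies some $q_r$, and so satisfies only finitely many $p_\xi$. Any countably many of them falsify a common $p_\xi$, so $P$ is finite.

In both cases witnessing fails, and by Observation \ref{nec2} there is no independent base. The argument is unchanged in first-order logic, if valuations are read as structures on a fixed domain.\qed

\pf{Theorem \ref{ch}}
Each belief follows from finitely many inequalities and so has a finite model. Hence no finite subset of $K$ implies $G$. Suppose $B\subseteq K$ and $K\subseteq\Cn(G\cup B)$. Then every constant occurs in $B$. Otherwise we could take a model of $K$ and give a missing constant the value of another one, without affecting $G\cup B$. So $|B|\geq\kappa$. These facts give the profile and multiple exact recovery. By Theorem \ref{lower}, it remains to show that witnessing holds if and only if $\kappa\leq2^{\aleph_0}$.

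\smallskip\noindent
($\Rightarrow$) Witnessing gives an infinite sparse set of worlds that do not satisfy $G$. Choose distinct members $w_0,w_1,\dots$ of it. Each $w_n$ is the theory of a finite structure $M_n$. For $\xi\neq\eta$, the constants $c_\xi$ and $c_\eta$ have different values in almost all $M_n$. So sending $\xi$ to the sequence of values of $c_\xi$ is an injection of $\kappa$ into $\prod_nM_n$. Thus $\kappa\leq2^{\aleph_0}$.

\smallskip\noindent
($\Leftarrow$) Choose distinct $r_\xi\in2^\omega$, for $\xi<\kappa$. Let $M_n$ have as its domain the binary strings of length $n$, and interpret $c_\xi$ as the first $n$ digits of $r_\xi$. The theories of the $M_n$ are distinct and do not satisfy $G$.

Next choose $\kappa$ pairwise disjoint pairs of constants. For each pair take an infinite structure in which those two constants coincide and no other two do. This gives $\kappa$ distinct worlds that satisfy $G$ but not $K$.

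Each inequality $c_\xi\neq c_\eta$ fails in only finitely many of all the worlds just chosen. By compactness the same is true of each belief. So these worlds form a sparse set, and witnessing holds.\qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Alchourr\'on, C.; G\"ardenfors, P.; and Makinson, D. 1985. On the logic of theory change: Partial meet contraction and revision functions. {\em Journal of Symbolic Logic} 50:510--530.
\item Blass, A. 2010. Combinatorial cardinal characteristics of the continuum. In {\em Handbook of Set Theory}, 395--489. Springer.
\item Craig, W. 1957. Three uses of the Herbrand--Gentzen theorem in relating model theory and proof theory. {\em Journal of Symbolic Logic} 22:269--285.
\item Ferm\'e, E.; Garapa, M.; and Reis, M.~D.~L. 2017. On ensconcement and contraction. {\em Journal of Logic and Computation} 27(7):2011--2042.
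\item Garapa, M.; Ferm\'e, E.; and Reis, M.~D.~L. 2016. Studies on brutal contraction and severe withdrawal: Preliminary report. arXiv:1603.09286.
\item Garapa, M.; Ferm\'e, E.; and Reis, M.~D.~L. 2017. Studies on brutal contraction and severe withdrawal. {\em Studia Logica} 105(2):331--360.
\item G\"ardenfors, P., and Makinson, D. 1988. Revisions of knowledge systems using epistemic entrenchment. In {\em Proceedings of TARK II}, 83--95.
\item Kennedy, J., and Shelah, S. 2003. On embedding models of arithmetic of cardinality $\aleph_1$ into reduced powers. {\em Fundamenta Mathematicae} 176:17--24. arXiv:math/0105134.
\item Reznikoff, I. 1965. Tout ensemble de formules de la logique classique est \'equivalent \`a un ensemble ind\'ependant. {\em C.~R. Acad. Sci. Paris} 260:2385--2388. English translation by I.~Souldatos, arXiv:1108.5171.
\item Rott, H. 1991. Two methods of constructing contractions and revisions of knowledge systems. {\em Journal of Philosophical Logic} 20:149--173.
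\item Rott, H., and Pagnucco, M. 1999. Severe withdrawal (and recovery). {\em Journal of Philosophical Logic} 28:501--547.
\item Tarski, A. 1930. \"Uber einige fundamentale Begriffe der Metamathematik. {\em C.~R. Soc. Sci. Lettres Varsovie, Classe III} 23:22--29.
\item Williams, M.-A. 1994. On the logic of theory base change. In {\em Logics in Artificial Intelligence (JELIA '94)}, LNCS 838, 86--105. Springer.
\item Wojtylak, P. 1989. Independent axiomatizability of sets of sentences. {\em Annals of Pure and Applied Logic} 44(3):259--299.
\end{list}

\end{document}
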